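# Relayed Subgradients: The Optimal Deterministic Rate for Non-smooth Distributed Learning on Incomplete Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FINE framework of Fu et al. minimizes an average of non-smooth convex functions held by $n$ nodes. With $T$ communication rounds and $T$ subgradients per node, its error is $\mathcal O(\ln(T\sqrt n)/(\gamma\sqrt T))$, where $\gamma$ is the spectral gap. Later methods reach $\mathcal O(1/\sqrt T+1/(T\sqrt\gamma))$. We give a deterministic algorithm that uses the same numbers of rounds and subgradients and has error $\mathcal O(1/\sqrt{nT}+T^{-2/3}+1/(T\sqrt\gamma))$, plus the error of the completed records. We also prove that no deterministic algorithm improves either of the first two terms, on any network and with messages of any size. More generally, for $T$ rounds and $N$ subgradients per node we identify a new unavoidable term, $(NT)^{-1/3}$, and attain it.**

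## I. Introduction

In a crowdsensing network, each device sees a noisy fragment of a global record, and all devices cooperate to fit a model to that record. Fu et al. [1] divide this task in two. The nodes first complete their records, and then run Distributed Dual Average (DDA) on their non-smooth error functions. Given sufficiently accurate records, the main theorem of [1] (Theorem 5 there) bounds the error after $T$ iterations by
$$\mathcal O\!\left(\frac{\ln(T\sqrt n)}{\gamma\sqrt T}\right).$$
Here each node has evaluated $T$ subgradients and has sent $T$ vectors to each neighbor.

The best dimension-free guarantee we know in the literature for these resources is due to Scaman et al. [4], who build on Lan, Lee and Zhou [3]:
$$\mathcal O\!\left(\frac1{\sqrt T}+\frac1{T\sqrt\gamma}\right).\tag{1}$$
Its leading term is the error of a single machine with $T$ subgradients, although the network has paid for $nT$ of them. For battery-powered devices, it is natural to ask how much of this work is needed.

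We answer this question for deterministic algorithms, the class to which DDA with exact subgradients and the method behind (1) belong. Our contributions are the following.

- We design *Distributed Relay Averaging* (DRA). With the resources of DDA, and for $T$ at least of order $\log n/\sqrt\gamma$, its optimization error at every node is
$$\mathcal O\!\left(\frac1{\sqrt{nT}}+\frac1{T^{2/3}}+\frac1{T\sqrt\gamma}\right).\tag{2}$$
This is never worse in order than (1), and it divides the leading term by $\min\{\sqrt n,T^{1/6}\}$.
- We prove that the first two terms of (2) are optimal on every connected graph, among all deterministic algorithms. The proof makes no linear-span assumption and allows unlimited messages.
- We treat the numbers of rounds and subgradients separately. On paths, cycles, grids, stars, complete graphs and expanders, this determines the trade-off between them up to constant factors.

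As in [3], [4], a node may evaluate several subgradients between two rounds. The gain is in the work of each node. It is not a gain in sequential time, for which the method of [4] is already optimal.

Section II describes the model and Section III the algorithm. Section IV states the theorems, and Section V proves them. Section VI compares costs, Section VII discusses earlier work, and Section VIII concludes. The lemmas are proved in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

The network is a known, connected, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. At time $i$, node $k$ observes
$$y_k(i)=H_ky^*+\varepsilon_k(i),$$
where the true record $y^*$ lies in a closed convex set $\mathcal Y\subset\mathbb R^M$. A completion procedure gives node $k$ a record $\hat y_k\in\mathcal Y$. Any procedure may be used, including that of [1]. We write
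$$C_{err}=\frac1n\sum_k\|\hat y_k-y^*\|.$$
All norms are Euclidean. We make three assumptions.

**(A.1) Connectivity:** $P$ is a doubly stochastic matrix whose off-diagonal entries vanish outside $\mathcal E$, and $\gamma=1-\sigma_2(P)>0$.

**(A.2) Domain:** The set $\Theta\subset\mathbb R^Q$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$.

**(A.3) Error functions:** Each $f_k(\theta,y)$ is convex and $L$-Lipschitz in $\theta\in\Theta$, and $L_y$-Lipschitz in $y\in\mathcal Y$.

In [1], a nonnegative $\tau$-strongly convex prox-function satisfies $\phi(0)=0$ and $\phi(\theta^*)\le A^2$. Intersecting the domain with the ball of radius $R=A\sqrt{2/\tau}$ then gives (A.2).

### B. Problem Formulation

Let $f=\frac1n\sum_kf_k$, and let $\theta^*$ minimize $f(\cdot,y^*)$ over $\Theta$. Put
$$F_k=f_k(\cdot,\hat y_k),\qquad F=\frac1n\sum_kF_k.$$
A *call* by node $k$ at $\theta\in\Theta$ returns $F_k(\theta)$ and a subgradient $g_k(\theta)$ of norm at most $L$.

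**Definition 1.** *For integers $N,T\ge1$, an $(N,T)$-algorithm runs in phases $0,1,\dots,T$, separated by $T$ rounds in which neighbors exchange messages. Within a phase, a node may make several adaptive calls. Each node is allowed at most $N$ calls in total, and finally outputs a point $\hat\theta_k\in\Theta$.*

Thus $T$ iterations of DDA form a $(T,T)$-algorithm. Our goal is to make $f(\hat\theta_k,y^*)-f(\theta^*,y^*)$ small at every node, with no dependence on the dimension $Q$.

### C. Algorithm Design Insights

*1) Sharing an iterate:* In [1]–[4], each node runs its own subgradient sequence, and each sequence pays separately for its initial distance to $\theta^*$. But all sequences are compared with the same point $\theta^*$. We therefore let a group of about $\rho$ nodes share one iterate, called a *token*, which each member advances and hands on. The distance terms then telescope across nodes, and the optimization error falls from $1/\sqrt N$ to $1/\sqrt{\rho N}$.

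*2) Removing the drift:* A token is pulled toward the minimizer of whichever node holds it. To correct this, each node also pulls the token toward an *anchor*, which a primal-dual recursion updates between sweeps. After $K$ sweeps the remaining error is $\mathcal O(1/K)$, whatever the group size.

A sweep takes $\mathcal O(\rho)$ rounds. Balancing $1/\sqrt{\rho N}$ against $\rho/T$ gives $(NT)^{-1/3}$.

## III. Algorithms

We write $\Pi$ for projection onto $\Theta$, $I$ for the identity, and $\mathbf 1$ for the all-ones vector. In a matrix $X\in\mathbb R^{n\times Q}$, the row $x_k$ is stored at node $k$. Define
$$\Delta=\min\{\lceil3/\sqrt\gamma\rceil,\ 2\operatorname{diam}(\mathcal G)\},\qquad \ell=\lceil\tfrac12\log_2n\rceil.$$

### A. Routing and Mixing

DRA uses two standard primitives, which depend only on the network and are prepared in advance. Both send at most one vector of $\mathbb R^Q$ per link, direction and round.

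**Lemma 1.** *For each integer $1\le\rho\le n$, the nodes can be partitioned into ordered groups with sizes in $[\rho,2\rho)$ and the following property. With one token per group, all tokens can simultaneously visit their groups in order within $6\rho$ rounds. The same holds for the reverse order.*

**Lemma 2.** *There is a symmetric matrix $S$ with $S\mathbf 1=0$, whose eigenvalues on $\mathbf 1^\perp$ lie in $[\frac12,1]$, such that the network computes $SX$ from $X$ in $\Delta$ rounds.*

### B. Distributed Relay Averaging

The parameters are positive integers: the group size $\rho\le n$, the number $K$ of sweeps, and the number $s$ of calls per visit. Set $\omega=2L/R$. A group $\mathcal R$ uses the step size $\eta=R/(2L\sqrt{|\mathcal R|Ks})$.

---

**Algorithm 1** DRA.

**Start:** Each group has a token of value $0$ at its first node, and $X^0=Z^0=0$.

**Output:** An estimate $\hat\theta_k$ at each node $k$.

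1. **For** $t=1,\dots,K$, perform steps 2–4.
2. Compute the anchors
$$C^t=X^{t-1}-S(Z^{t-1}+X^{t-1}).\tag{3}$$
3. Move each token through its group, forward if $t$ is odd and backward if $t$ is even. When node $k$ is visited by a token of value $\xi_0$, it computes
$$\xi_i=\Pi\!\left(\frac{\xi_{i-1}+\eta\,(\omega c_k^t-g_k(\xi_{i-1}))}{1+\eta\omega}\right),\qquad i=1,\dots,s.\tag{4}$$
It stores $x_k^t=\frac1s\sum_{i=1}^s\xi_i$, and the token continues with value $\xi_s$.
4. Set $Z^t=Z^{t-1}+X^t$.
5. **Return** at node $k$ the projection onto $\Theta$ of row $k$ of $(I-S)^\ell Z^K/K$.

---

The schedule is fixed beforehand, and each node stores $\mathcal O(1)$ vectors.

## IV. Main Properties of DRA

### A. Convergence Rate

We first split the error into three parts, as Theorem 4 of [1] does for DDA.

**Theorem 1.** *Under (A.1)–(A.3), DRA makes $Ks$ calls per node and uses at most $K(6\rho+\Delta)+\ell\Delta$ rounds. At every node $k$,*
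$$f(\hat\theta_k,y^*)-f(\theta^*,y^*)\le OPT+NET+SAMP,$$
*where*
$$OPT=\frac{2RL}{\sqrt{\rho Ks}},\qquad NET=\frac{3RL}K,\qquad SAMP=2L_yC_{err}.$$

The group size reduces $OPT$ and leaves $NET$ unchanged. Tuning it gives the main upper bound.

**Theorem 2.** *Assume (A.1)–(A.3), $N\ge1$ and $T\ge2\ell\Delta$. There is a deterministic $(N,T)$-algorithm, sending at most one vector per link, direction and round, such that at every node*
$$f(\hat\theta_k,y^*)-f(\theta^*,y^*)\le RL\left(\frac3{\sqrt{nN}}+\frac{16}{(NT)^{1/3}}+\frac3N+\frac{84\Delta}T\right)+2L_yC_{err}.$$

Since $\Delta\le4/\sqrt\gamma$, the case $N=T$ gives (2).

**Remark:** The record term can also be made of order $1/\sqrt{nT}$. Suppose that the noises are centered, uncorrelated across nodes and times, and have covariance at most $\nu^2I$. Suppose also that $\mathcal H=\sum_kH_k^\top H_k\succeq\kappa nI$ for some $\kappa>0$. Let $\bar y_k$ be the mean of $T$ observations at node $k$.

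The least-squares estimate $\mathcal H^{-1}\sum_kH_k^\top\bar y_k$, used for sensor fusion in [14], is unbiased with covariance at most $\nu^2\mathcal H^{-1}/T$. Both sums can be formed and distributed along a tree in $2\operatorname{diam}(\mathcal G)$ further rounds, with messages of $M^2+M$ numbers. Projecting the estimate onto $\mathcal Y$ gives
$$\mathbb E\,C_{err}\le\nu\sqrt{M/(\kappa nT)}.$$

### B. Optimality

Let $d$ be the largest graph distance between two disjoint sets of at least $n/4$ nodes each. Note that $d\ge1$.

**Theorem 3.** *Fix a connected graph with $n\ge2$, integers $N,T\ge1$, and $R,L>0$. Let $Q$ be sufficiently large, and let $\Theta$ be the ball of radius $R$. For every deterministic $(N,T)$-algorithm, even one with unlimited messages, there are convex $L$-Lipschitz functions $F_k$, independent of the records, and subgradient oracles for them, such that every output satisfies*
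$$F(\hat\theta_k)-\min_\Theta F\ge\frac{RL}{36}\max\left\{\frac1{\sqrt{nN}},\ \frac1{(NT)^{1/3}},\ \frac1N,\ \min\Big\{1,\frac dT\Big\}\right\}.$$

The term $(NT)^{-1/3}$ is the new one. The other three are versions of known bounds [4], [12], [13], [21], which we prove in the same model for completeness.

Let $\mathrm{Err}(N,T)$ denote the smallest worst-case error of a deterministic $(N,T)$-algorithm with exact records, where the worst case ranges over dimensions, domains, functions and nodes. Comparing Theorems 2 and 3 term by term gives the following.

**Corollary 1.** *On every connected graph, if $T\ge\max\{\Delta^3,2\ell\Delta\}$, then*
$$\mathrm{Err}(T,T)\asymp RL\left(\frac1{\sqrt{nT}}+\frac1{T^{2/3}}\right)$$
*with absolute constants. On any family of graphs with $\Delta=\mathcal O(d)$, for all $N\ge1$ and $T\ge2\ell\Delta$,*
$$\mathrm{Err}(N,T)\asymp RL\left(\frac1{\sqrt{nN}}+\frac1{(NT)^{1/3}}+\frac1N+\frac\Delta T\right).$$

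The condition $\Delta=\mathcal O(d)$ holds for paths, cycles and grids of fixed dimension, where $d$ is comparable to the diameter. It also holds for stars, complete graphs and expanders, where $\Delta=\mathcal O(1)$.

## V. Proof of Theorems

### A. Proof of Theorem 1

Define the convex function
$$\Phi_k^t(u)=F_k(u)-F_k(\theta^*)+\omega\langle u-c_k^t,\,u-\theta^*\rangle.$$
The next lemma expresses the benefit of sharing a token.

**Lemma 3.** *For every group $\mathcal R$ and arbitrary anchors,*
$$\frac1{K|\mathcal R|}\sum_{t=1}^K\sum_{k\in\mathcal R}\Phi_k^t(x_k^t)\le\frac{2RL}{\sqrt{|\mathcal R|Ks}}.$$

*Proof of Theorem 1:* The counts of calls and rounds follow from Lemmas 1 and 2.

For matrices, write $\langle X,Y\rangle=\frac1n\sum_k\langle x_k,y_k\rangle$ and $\|X\|_B^2=\langle X,BX\rangle$. Let every row of $X^*$ equal $\theta^*$, and let $\bar X=Z^K/K$, with rows $\bar x_k\in\Theta$. Average Lemma 3 over the groups with weights $|\mathcal R|/n$. Since $|\mathcal R|\ge\rho$ and each $F_k$ is convex,
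$$\frac1n\sum_kF_k(\bar x_k)-F(\theta^*)+\frac\omega K\sum_{t=1}^K\langle X^t-C^t,X^t-X^*\rangle\le OPT.\tag{5}$$

By (3),
$$X^t-C^t=(I-S)(X^t-X^{t-1})+SZ^t.$$
Both $S$ and $I-S$ are positive semidefinite. Moreover $SX^*=0$ and $X^t=Z^t-Z^{t-1}$. The inequality $\langle a-b,Ba\rangle\ge\frac12(\|a\|_B^2-\|b\|_B^2)$, valid for $B\succeq0$, therefore gives
$$\begin{aligned}\langle X^t-C^t,X^t-X^*\rangle\ge{}&\tfrac12\big(\|X^t-X^*\|_{I-S}^2-\|X^{t-1}-X^*\|_{I-S}^2\big)\\&+\tfrac12\big(\|Z^t\|_S^2-\|Z^{t-1}\|_S^2\big).\end{aligned}$$

Let $\bar x=\frac1n\sum_k\bar x_k$ and $e^2=\frac1n\sum_k\|\bar x_k-\bar x\|^2$. Lemma 2 gives $\|Z^K\|_S^2\ge K^2e^2/2$. The sum over $t$ in (5) is thus at least $K^2e^2/4-R^2/2$. Substituting $\omega=2L/R$,
$$\frac1n\sum_kF_k(\bar x_k)-F(\theta^*)\le OPT+\frac{RL}K-\frac{LK}{2R}e^2.\tag{6}$$

The matrix $I-S$ fixes $\mathbf 1$ and has norm at most $\frac12$ on $\mathbf 1^\perp$. Hence each row of $(I-S)^\ell\bar X$ is within $\sqrt n\,2^{-\ell}e\le e$ of $\bar x$. Projection does not increase this distance, so
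$$F(\hat\theta_k)\le F(\bar x)+Le\le\frac1n\sum_jF_j(\bar x_j)+2Le.$$
Since $2Le-\frac{LK}{2R}e^2\le2RL/K$, inequality (6) yields
$$F(\hat\theta_k)-F(\theta^*)\le OPT+NET.$$
Finally, (A.3) gives $|F(\theta)-f(\theta,y^*)|\le L_yC_{err}$ on $\Theta$. Applying this at $\hat\theta_k$ and at $\theta^*$ adds $SAMP$. ∎

### B. Proof of Theorem 2

*Proof:* Put $w=(NT)^{1/3}$ and choose
$$\rho=\min\left\{n,\left\lceil\frac T{16w}\right\rceil\right\},\qquad K=\min\left\{N,\left\lfloor\frac T{12\rho+2\Delta}\right\rfloor\right\}.$$

Suppose that $K\ge1$, and run DRA with $s=\lfloor N/K\rfloor$. Then $N/2\le Ks\le N$, and the number of rounds is at most $T/2+\ell\Delta\le T$. Also $1/K\le1/N+(24\rho+4\Delta)/T$. By Theorem 1, the error is at most
$$RL\left(\frac{2\sqrt2}{\sqrt{\rho N}}+\frac3N+\frac{72\rho+12\Delta}T\right)+2L_yC_{err}.\tag{7}$$
If $K=0$, every node outputs $0$. The error is then at most $RL$, and (7) holds because $T<12\rho+2\Delta$.

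Either $\rho=n$ or $\rho N\ge w^2/16$. Hence the first term in the parentheses is at most $3/\sqrt{nN}+8\sqrt2/w$. Furthermore,
$$\frac{72\rho}T\le\frac{4.5}w+\frac{72\Delta}T.$$
The theorem follows because $8\sqrt2+4.5<16$. ∎

### C. Proof of Theorem 3

The distance term comes from a chain construction, given in the Appendix.

**Lemma 4.** *In the setting of Theorem 3, some instance forces an error of at least $\frac{RL}{36}\min\{1,d/T\}$ at every node.*

For the other terms, we build the functions while the algorithm runs. When many nodes make calls together, we show all of them the same new direction, so their work is duplicated. When only a few continue, we *freeze* them, so they see nothing new.

*Proof of Theorem 3:* By rescaling, assume $L=\sqrt2$. Let $h=\lfloor n/2\rfloor$, and fix an integer threshold $0\le m\le h$. Let $r,J$ be positive integers, to be chosen in step 5, and put
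$$\alpha=R/\sqrt{r^2+J}.$$

*1) The operations.* For each node $k$ we keep a list of affine functions, called *cuts*, and one further affine function $b_k$. Each node is either *live* or *frozen*. Initially the lists are empty, $h$ nodes are frozen with $b_k\equiv0$, and the others are live with $b_k\equiv\alpha$.

A vector is *fresh* if it is orthogonal to all previously chosen fresh vectors and to all points submitted so far, including those of unanswered calls. Fresh vectors exist when $Q$ is large. We use four operations.

- **Open.** Choose a fresh $u$ with $\|u\|^2=1/r$. For each frozen node, add $\langle u,\cdot\rangle$ to $b_k$ and make the node live. Then, for every node $k$, append $b_k-\langle u,\cdot\rangle$ to its list.
- **Freeze** a live node $k$. Subtract $\langle u,\cdot\rangle$ from $b_k$, where $u$ comes from the latest Open, and mark the node frozen. The new $b_k$ equals the cut appended at that Open.
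- **Close.** Freeze live nodes until exactly $h$ nodes are frozen.
- **Mask.** Choose a fresh unit vector $v$. For each live node $k$, append $b_k-\langle v,\cdot\rangle$ to its list.

*2) The simulation.* Begin with an Open. A call of node $k$ is answered with the value and gradient of the earliest cut that attains the maximum of its current list at the query point.

Each phase is simulated in steps. At step $i$, let $\mathcal A$ be the set of nodes that make an $i$-th call in this phase. This set and its query points are determined by the earlier answers, and $\mathcal A$ can only shrink as $i$ grows.

- While $|\mathcal A|>m$, perform a Mask and then answer these calls.
- At the first step with $1\le|\mathcal A|\le m$, check whether the union of $\mathcal A$ and the frozen set has more than $h$ nodes. If so, perform Close and then Open. In either case, freeze the live nodes of $\mathcal A$. Answer all remaining calls of the phase with no further operation.

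The number of frozen nodes never exceeds $h$. When the algorithm ends, count its outputs as submitted points, and perform a final Close and a final Mask. Define $F_k$ as the maximum of the final list of node $k$. Its oracle returns the gradient of the earliest maximizing cut.

*3) Consistency.* Suppose that node $k$ received the value $z$ at the point $\theta$. We claim that, from then on, $b_k$ and all cuts of node $k$ are at most $z$ at $\theta$.

At the time of the answer, this holds for the cuts by definition. If the node is frozen, $b_k$ is itself a cut. If it is live, the preceding Mask added a cut that agrees with $b_k$ at $\theta$. So the claim holds at that time.

Every later fresh vector is orthogonal to $\theta$. Hence Open and Mask leave $b_k(\theta)$ unchanged and add only cuts with that value at $\theta$. Freeze replaces $b_k$ by an existing cut. This proves the claim. It follows that the simulated run is the true run on $F_1,\dots,F_n$.

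*4) The gap.* Suppose that there are at most $r$ Opens, with vectors $u_j$, and at most $J$ Masks, with vectors $v_i$. The gradient of any cut is a combination of the $u_j$ with coefficients in $\{-1,0,1\}$, minus at most one $v_i$. Its norm is at most $\sqrt2$, as required. The point
$$\theta^\circ=\alpha\Big(r\sum_ju_j+\sum_iv_i\Big)$$
satisfies $\|\theta^\circ\|^2\le\alpha^2(r^2+J)=R^2$ and $\langle u_j,\theta^\circ\rangle=\langle v_i,\theta^\circ\rangle=\alpha$.

By induction over the operations, $b_k(\theta^\circ)$ equals $\alpha$ at live nodes and $0$ at frozen nodes. Every cut therefore vanishes at $\theta^\circ$, and $F(\theta^\circ)=0$.

From an Open through the next Close, the term $\langle u,\cdot\rangle$ is added to exactly $h$ of the functions $b_k$ and subtracted from exactly $h$ of them. After the final Close, $\sum_kb_k$ is thus the constant $(n-h)\alpha$. At any output $\hat\theta$ we have $F_k(\hat\theta)\ge b_k(\hat\theta)$ for all $k$. For frozen nodes this holds because $b_k$ is a cut, and for live nodes because of the final Mask. Consequently,
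$$F(\hat\theta)-\min_\Theta F\ge\frac\alpha2=\frac{RL}{\sqrt{8(r^2+J)}}.\tag{8}$$

*5) Counting.* Every Mask except the last uses at least $m+1$ calls, so
$$\#\text{Masks}\le1+\frac{nN}{m+1}.\tag{9}$$
If $m=0$, there is only one Open. If $m\ge1$, each of the $T+1$ phases freezes at most one set $\mathcal A$, of size at most $m$. At least $\lfloor h/m\rfloor\ge n/(6m)$ such sets are frozen between consecutive Opens, and each Open except the first is followed by such a set. In both cases,
$$\#\text{Opens}\le1+\frac{6mT}n.\tag{10}$$
We now make three choices of $m$.

(a) Take $m=0$, $r=1$ and $J=nN+1$. Then $r^2+J\le2nN$, and (8) is at least $RL/(4\sqrt{nN})$.

(b) Let $w=(NT)^{1/3}\ge1$. If $N>T^2$, then $1/w<1/T$, and Lemma 4 already gives $RL/(36w)$. Otherwise $w\le T$, and we take
$$m=\left\lfloor\frac{nw}{2T}\right\rfloor\le h.$$
By (9) and (10), we may use $J=\lfloor1+2w^2\rfloor$ and $r=\lfloor1+3w\rfloor$. Then $r^2+J\le19w^2$, and (8) is at least $RL/(13w)$.

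(c) Take $m=h$. By (9), $J=2N+1$ suffices. Just before each Close other than the final one, the frozen set and $\mathcal A$ together contain more than $n/2$ nodes. Charge each frozen node to the call at which it was frozen, and each other node of $\mathcal A$ to its pending call. No call is charged more than twice, so there are at most $4N$ such Closes. With $r=4N+1$ we have $r^2+J\le28N^2$, and (8) is at least $RL/(15N)$.

Taking the worst of these instances and that of Lemma 4 proves the theorem. ∎

## VI. Performance Evaluation

Our comparison is analytical. We report no experiments and have not optimized constants. The table gives the orders of the costs of an optimization error $\epsilon RL$, for $0<\epsilon\le1$. It omits logarithms in the first two rows and the final averaging in the last two.

| Method | Rounds | Calls per node |
|---|---|---|
| DDA, as analyzed in [1] | $1/(\gamma^2\epsilon^2)$ | $1/(\gamma^2\epsilon^2)$ |
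| DDA, as tuned in [2] | $1/(\gamma\epsilon^2)$ | $1/(\gamma\epsilon^2)$ |
| Multi-step primal-dual [4] | $1/(\epsilon\sqrt\gamma)$ | $1/\epsilon^2$ |
| DRA, any $1\le\rho\le n$ | $(\rho+\Delta)/\epsilon$ | $1/(\rho\epsilon^2)+1/\epsilon$ |

The last row is Theorem 1 with $K=\lceil6/\epsilon\rceil$ and $s=\lceil16/(\rho K\epsilon^2)\rceil$.

Part of the saving costs nothing in order. Take $\rho=\min\{n,\lceil1/\sqrt\gamma\rceil,\lceil1/\epsilon\rceil\}$. The number of rounds is then of the same order as in [4]. So is the number of sequential calls, which is at most $2\rho Ks=\mathcal O(1/\epsilon^2)$. Yet the work of each node falls by a factor of order $\rho$. On a cycle with $\epsilon\le1/n$, that factor is $n$.

A sharper analysis of the earlier algorithms could not give this saving. If all nodes have the same function, oracle and initial state, the methods of [1], [2], [4] keep their iterates identical. They then act as one machine with $N$ calls, whose worst-case error is $\Omega(RL/\sqrt N)$ [21].

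## VII. Related Work

The analysis of DDA in [1] extends that of Duchi, Agarwal and Wainwright [2]. Communication sliding [3] reduced the number of rounds to order $1/\epsilon$. Scaman et al. [4] obtained the dependence $1/\sqrt\gamma$ and a matching lower bound on time for span-based methods. That bound concerns elapsed time, so it does not require every node to make $1/\epsilon^2$ calls.

Later methods for time-varying networks [15] and federated learning [16] still make order $1/\epsilon^2$ calls at each node. Zhang and Jaillet [17] reduce communication when the local functions are similar. For smooth stochastic problems, Kluger, Attia and Koren [18] obtain a near-optimal speedup in the number of nodes. We assume neither similarity nor smoothness.

The components of DRA have known origins. Recursion (3) is a Chambolle–Pock step [5], as in [3], [4], and (4) is a sliding step [3], [6]. Passing an iterate between nodes is the idea of incremental subgradient methods [7], [8], and tokens have been combined with dual variables in [19], [20]. Lemma 2 uses Chebyshev acceleration as in [9]. Lemma 1 rests on the classical fact that the cube of a tree has a Hamiltonian path [10]. What we add is the use of one sliding sequence for a whole group, and the trade-off that results.

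Our Mask operation follows Nemirovski's lower bound for parallel optimization [11]. Withholding progress until half of the components have been queried is the idea of Woodworth and Srebro's deterministic finite-sum bound [12]. The term $(NT)^{-1/3}$ comes from interleaving these two mechanisms in one instance. Lemma 4 adapts the chain of Arjevani and Shamir [13], with thresholds as in [12] and placement on a graph as in [4].

## VIII. Conclusion

With the numbers of rounds and subgradients used by DDA, relaying replaces the leading term $1/\sqrt T$ by $1/\sqrt{nT}+T^{-2/3}$. For large $T$, this is the optimal deterministic rate on every connected network.

The results are Euclidean, and the lower bounds require high dimension. The proof of the $(NT)^{-1/3}$ and $1/N$ lower bounds uses determinism in an essential way, and we do not claim them for randomized algorithms. On graphs where $\Delta$ is much larger than $d$, a gap remains in the network term.

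## Appendix

### A. Proof of Lemma 1

*Proof:* Take the depth-first tour of a rooted spanning tree. It traverses each tree edge once in each direction. List the root at the start, every other node of even depth when it is first entered, and every node of odd depth when it is last left.

Each step from odd to even depth either enters an even node for the first time or leaves an odd node for the last time. Such a step therefore lists one of its endpoints. Every second step is of this kind, so consecutive listed nodes are at most three steps apart along the tour.

Cut the list into consecutive groups of $\rho$ nodes, and add the remainder to the last group. Each group occupies a segment of the tour of length at most $3(2\rho-2)\le6\rho$. Different segments share no directed edge, and this remains true when all of them are reversed. ∎

### B. Proof of Lemma 2

*Proof:* Summing up a breadth-first tree and broadcasting the result applies $S=I-\mathbf 1\mathbf 1^\top/n$ in $2\operatorname{diam}(\mathcal G)$ rounds.

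For the other bound, let $W=(P+P^\top)/2$. This symmetric matrix fixes $\mathbf 1$ and has norm at most $1-\gamma$ on $\mathbf 1^\perp$. Let $p$ be the Chebyshev polynomial of the first kind of degree $q=\lceil3/\sqrt\gamma\rceil$. Then $|p|\le1$ on $[-1,1]$, and
$$p(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^q\ge\tfrac12\,2^{q\sqrt\gamma}\ge4.$$
Hence $W'=p((1+\gamma)W)/p(1+\gamma)$ fixes $\mathbf 1$ and has norm at most $\frac14$ on $\mathbf 1^\perp$. The matrix $S=\frac45(I-W')$ has its eigenvalues on $\mathbf 1^\perp$ in $[\frac35,1]$. The three-term Chebyshev recurrence applies it in $q$ rounds. ∎

### C. Proof of Lemma 3

*Proof:* Consider one step (4), from $\xi$ to $\xi^+$, and let $g=g_k(\xi)$. The point $\xi^+$ minimizes
$$\langle g,u\rangle+\frac\omega2\|u-c_k^t\|^2+\frac1{2\eta}\|u-\xi\|^2$$
over $u\in\Theta$. Its optimality condition gives
$$\langle g+\omega(\xi^+-c_k^t),\xi^+-\theta^*\rangle\le\frac{\|\xi-\theta^*\|^2-\|\xi^+-\theta^*\|^2-\|\xi^+-\xi\|^2}{2\eta}.$$
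Convexity, the Lipschitz property and $\|g\|\le L$ give
$$F_k(\xi^+)-F_k(\theta^*)\le\langle g,\xi^+-\theta^*\rangle+2L\|\xi^+-\xi\|.$$
Combining these and using $2La-a^2/(2\eta)\le2\eta L^2$, we obtain
$$\Phi_k^t(\xi^+)\le\frac{\|\xi-\theta^*\|^2-\|\xi^+-\theta^*\|^2}{2\eta}+2\eta L^2.$$

The token starts at $0$ and takes $H=|\mathcal R|Ks$ steps. Each step begins where the previous one ended, including across nodes and sweeps. The average of the right side over these steps is therefore at most
$$\frac{R^2}{2\eta H}+2\eta L^2=\frac{2RL}{\sqrt H}.$$
Jensen's inequality for $\Phi_k^t$ within each visit completes the proof. ∎

### D. Proof of Lemma 4

*Proof:* Let $U_0,U_1$ be sets of at least $n/4$ nodes at distance $d$. Put
$$r=\lfloor T/d\rfloor+2,\qquad a=R/\sqrt r,\qquad\delta=a/(6r).$$
Take $r$ disjoint blocks of $B$ coordinates. Choose a coordinate $i_j$ from block $j$, uniformly and independently. Let $z_j(\theta)$ be coordinate $i_j$ of $\theta$, let $z_0\equiv a$, and set
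$$\psi_j=\max\{0,\ z_{j-1}-z_j-2\delta\},\qquad j=1,\dots,r.$$

A node of $U_p$ holds the function $\frac L{\sqrt{2r}}\sum_{j\equiv p\ (\mathrm{mod}\ 2)}\psi_j$, and every other node holds $0$. The oracle sums the gradients of the strictly positive terms. The terms at one node involve disjoint coordinates, so each function is $L$-Lipschitz. Setting all chosen coordinates to $a$ and the others to $0$ shows that $\min_\Theta F=0$.

Consider a modified run, in which calls in phase $t$ are answered using only the terms $\psi_j$ with $(j-1)d\le t$. The index $i_j$ occurs only in $\psi_j$ and $\psi_{j+1}$. In this run it therefore affects no node before phase $(j-1)d$, and no node of $U_{(j+1)\bmod2}$ before phase $jd$.

Consequently, a call at which $\psi_j$ is omitted is made independently of $i_{j-1}$ and $i_j$. Also, the outputs are independent of $i_r$, because $T<(r-1)d$.

A point of $\Theta$ has at most $R^2/\delta^2$ coordinates of magnitude at least $\delta$. For large $B$, a union bound over the nodes, phases, calls and terms gives a choice of indices with two properties:

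- $|z_{j-1}|<\delta$ and $|z_j|<\delta$ at every call where $\psi_j$ is omitted;
- $|z_r|<\delta$ at every output.

For this choice, the omitted terms contribute neither value nor gradient. The modified run is thus the true run. At each output,
$$\sum_j\psi_j\ge a-\delta-2r\delta\ge a/2,$$
and hence
$$F(\hat\theta_k)\ge\frac14\cdot\frac L{\sqrt{2r}}\cdot\frac a2\ge\frac{RL}{12r}.$$
The lemma follows from $r\le3\max\{1,T/d\}$. ∎
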